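\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dkl}[2]{D_{\mathrm{KL}}\!\left(#1\,\middle\|\,#2\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Self-Confirming Interpretations: Social Learning When Shared Interpretations Respond to Data}
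\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'iguez Farr\'es and Cerquides showed that agents who pool both their beliefs and their interpretations (likelihoods) discard, at an exponential rate, every hypothesis that does not best fit their pooled data. Their theorem assumes that interpretations never respond to evidence. We remove this assumption. Each agent moves her reading of a hypothesis toward her latest signal, in proportion to her belief in that hypothesis, with step sizes that may decay at any polynomial rate. We prove that interpretations still converge almost surely, now to a random limit, and that beliefs concentrate exponentially on the hypotheses that are best under this limit. Zero step sizes give the earlier theorem, and in that case we also settle the ties it leaves open.

If the step sizes are not summable, the outcome changes. The best long-run fit is always that of one explicit mixture of the agents' data, whose weights come from the interpretation network. A strong prior can make a poorly fitting hypothesis win. Under slow revision, a hypothesis is selected by its worst fit along its revision path. On an open set of configurations, arbitrarily slow revision prevents, with high probability, any hypothesis from being learned.
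\end{abstract}

\section{Introduction}

A person who believes that a vaccine works, and who keeps seeing vaccinated patients in hospital, can react in two ways. She can lose confidence in the vaccine, or she can change her idea of what a working vaccine looks like. The second reaction is stronger the more she believes in the vaccine, and it protects that belief from later evidence. If she shares her reading with others, it protects their beliefs as well.

Rodr\'iguez Farr\'es and Cerquides \cite{RC} introduced a model in which agents pool beliefs over one network and interpretations over another. Their consistency theorem \cite[Theorem 5.4]{RC} says that beliefs concentrate exponentially on the hypotheses that best explain the population's data under a deterministic consensus interpretation. The model excludes the second reaction, since interpretations change only by pooling. The authors identify this as its main limitation, and propose a response to signals or beliefs as the next step. Their proof depends on the exclusion: it solves the interpretation dynamics first, after which the evidence entering beliefs is a sequence of independent terms.

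This paper lets interpretations respond to both signals and beliefs, so that neither channel can be solved before the other. We add one step to the update rule, with step size $\gamma_t$ at time $t$. The model of \cite{RC} is the case $\gamma_t\equiv0$ with static networks.

There are four findings. First, the consistency theorem extends to every nonincreasing sequence $\gamma_t=O(t^{-a})$, for any $a>0$, and to a class of time-varying networks (Theorems~\ref{thm:l} and~\ref{thm:main}). Some decay is necessary. Second, when $\sum_t\gamma_t=\infty$, the best limiting score is deterministic and explicit, although the hypothesis that attains it may be random. Third, in the original model we determine what happens at ties, so that the sufficient conditions of \cite{RC} for discarding and for learning a hypothesis become necessary too (Theorem~\ref{thm:ties}). Fourth, we identify the surviving hypotheses in two regimes, a strong prior and slow revision (Theorems~\ref{thm:lock} and~\ref{thm:slow}). In both, the outcome can differ from the one in \cite{RC}.

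\paragraph{A running example.}
We illustrate the results with the vaccination example of \cite{RC}. With slow revision, that population will very probably still conclude that the vaccine is ineffective. However, what it expects from an ineffective vaccine converges to what an effective one produces.

\section{Related work}

\paragraph{Social learning and shared models.}
Log-linear belief pooling was axiomatized in \cite{MTJ}, and its rates of concentration were obtained in \cite{NOU,LJS}. Heterogeneous and time-varying aggregation rules are treated in \cite{ORC}. These works keep likelihoods fixed. The closest work is \cite{RC}, from which we take Steps 1--3 of the model, the group confidence and the pooled data. Our linear recursion for log-beliefs is the one used in \cite{NOU,RC}. In \cite{SS}, agents also exchange interpretations, but adopt the one that best explains given data.

\paragraph{Misspecification, ties and cycles.}
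Berk \cite{Berk} proved concentration on the best-fitting models for a single Bayesian agent, and observed that her posterior can oscillate between tied models. Our treatment of ties adapts random-walk arguments of the kind used in \cite{BE,FLS}. Beliefs can also cycle when an agent's actions affect her data \cite{Nyarko,EPY}. Here the data are exogenous, and the failure of learning comes from the revision of interpretations.

\paragraph{Likelihoods learned from data.}
Likelihoods or classifiers are built from labeled evidence in \cite{HUKJ,BVMS}, and trained online on labeled samples in \cite{CBMS}. In these works the update of a model does not depend on the agent's belief. Weighting an update by the probability of a label is familiar from recursive mixture estimation \cite{Titterington,CM}. There each observation has its own label, whereas our weights accumulate the evidence of the whole past.

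\paragraph{Stochastic approximation.}
We compare the interpretations with a differential equation \cite{Benaim}, as is done for networks in \cite{BFH}, and we give each hypothesis its own clock, as in asynchronous schemes \cite{Borkar}. The new difficulty is that the clocks are driven by log-beliefs, which are unbounded and on which agents disagree. Lemma~\ref{lem:agree} resolves it by comparing the law of the signals with a small shift of itself, an idea used for other purposes in \cite{Chatterjee}. The index of Section~\ref{sec:char} resembles the prevailing charge in Weber's proof of the Gittins index theorem \cite{Weber}.

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model. Sections~\ref{sec:l} and~\ref{sec:beliefs} treat interpretations and beliefs, and Section~\ref{sec:char} asks which hypothesis wins. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results and conclude. Proofs are in the appendices.

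\section{Model}\label{sec:model}

\subsection{Notation and preliminaries}

Let $S$ be a finite set of at least two signals. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $e_s$ for the point mass at $s$. Put
\[
V:=\Bigl\{\eta\in\R^S:\sum_s\eta(s)=0\Bigr\},\qquad P(\eta)(s):=\frac{e^{\eta(s)}}{\sum_{s'}e^{\eta(s')}}.
\]
Every full-support distribution on $S$ equals $P(\eta)$ for a unique $\eta\in V$, which we call its \emph{logit}.

\subsection{Agents, hypotheses, and signals}

There are $n$ agents and a set $\Theta$ of $m\ge2$ hypotheses. At time $t\ge1$, agent $i$ observes $\omega_{it}\sim f_i$. Signals are independent across agents and times, and $\F_t$ is generated by those observed up to time $t$. Agent $i$ holds a belief $\mu_{it}$ on $\Theta$ and, for each $\theta$, an interpretation or reading $l_{it}(\cdot\mid\theta)$, which is a distribution on $S$. The population \emph{learns} $\theta$ if $\mu_{it}(\theta)\to1$ for every $i$.

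\subsection{Communication networks and standing assumptions}

At time $t$, beliefs are pooled with a matrix $A_t=[a_{ij,t}]$ and interpretations with a matrix $A'_t=[a'_{ij,t}]$. Both are deterministic and row-stochastic. Agent $i$ has a responsiveness to data $\kappa_i\ge0$.

\begin{assumption}[Standing assumptions]\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] There are positive probability vectors $\pi,\pi'$ and constants $K_0<\infty$, $\rho\in(0,1)$ such that $\pi^\top A_t=\pi^\top$ and $\|A_t\cdots A_{r+1}-\one\pi^\top\|_\infty\le K_0\rho^{t-r}$ for $0\le r\le t$, and likewise for $(A'_t)$ and $\pi'$.
\item[(A2)] The initial beliefs and interpretations are deterministic and have full support.
\item[(A3)] Every $f_i$ has full support.
\item[(A4)] The weights $q_i:=\pi'_i\kappa_i$ sum to one. The step sizes $\gamma_t\ge0$ are deterministic and nonincreasing, and $\gamma_t\le ct^{-a}$ for some $c>0$ and $a\in(0,1]$.
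\end{enumerate}
\end{assumption}

The static primitive networks of \cite{RC} satisfy (A1) by the Perron--Frobenius theorem. The condition on the $q_i$ only fixes the scale of $\gamma_t$, and it allows all agents but one to be unresponsive. We write $\Gamma_t:=\sum_{\tau\le t}\gamma_\tau$. Two mixtures of the data will matter,
\[
\bar f:=\sum_i\pi_if_i,\qquad g:=\sum_iq_if_i .
\]
The first is the \emph{pooled data} of \cite{RC}. We call the second the \emph{revision target}, and denote its logit by $\eta_g$.

\subsection{The update rule}

Set $l^+_{i,0}:=l_{i,0}$. At each time $t\ge1$, agent $i$ pools interpretations, pools beliefs, applies Bayes' rule, and revises the interpretations she will pass on:
\begin{align}
l_{it}(s\mid\theta)&\propto\prod_jl^+_{j,t-1}(s\mid\theta)^{a'_{ij,t}},\tag{S1}\label{S1}\\
\hat\mu_{it}(\theta)&\propto\prod_j\mu_{j,t-1}(\theta)^{a_{ij,t}},\tag{S2}\label{S2}\\
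\mu_{it}(\theta)&\propto l_{it}(\omega_{it}\mid\theta)\,\hat\mu_{it}(\theta),\tag{S3}\label{S3}\\
l^+_{it}(s\mid\theta)&\propto l_{it}(s\mid\theta)\exp\Bigl\{\kappa_i\gamma_t\,\hat\mu_{it}(\theta)\bigl(e_{\omega_{it}}(s)-l_{it}(s\mid\theta)\bigr)\Bigr\}.\tag{S4}\label{S4}
\end{align}
Interpretations are normalized over $s$ and beliefs over $\theta$.

Only \eqref{S4} is new. An agent does not know which hypothesis produced her signal, so she credits it to each one in proportion to the belief she held when it arrived. In logits, \eqref{S4} is a gradient step on the expected log-score $\sum_\theta\hat\mu_{it}(\theta)\log l(\omega_{it}\mid\theta)$.

\subsection{A running example: reading the pandemic}

In the example of \cite{RC}, two communities decide whether a vaccine with $70\%$ coverage is effective ($\theta_E$) or not ($\theta_{NE}$). A signal says whether a severe case is unvaccinated or vaccinated. We identify a distribution with the probability it gives to an unvaccinated case. The data are $f_1=0.3$ and $f_2=0.7$, and the influences are $\pi=(3/8,5/8)$ and $\pi'=(0.1,0.9)$. Without revision, the readings of $\theta_E$ and $\theta_{NE}$ converge to about $0.94$ and $0.21$. We take $\kappa_1=\kappa_2=1$, so that $\bar f=0.55$ and $g=0.66$.

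\section{Likelihood Dynamics: Consensus of Interpretations}\label{sec:l}

\subsection{Attention and revision paths}

Let $\eta_t(\theta)$ be the $\pi'$-weighted average of the logits of the readings $l^+_{it}(\cdot\mid\theta)$. Its initial value gives the consensus interpretation of \cite{RC}, namely $l^*(\cdot\mid\theta):=P(\eta_0(\theta))$.

\begin{definition}[Attention]
The attention paid to $\theta$ at time $t$, and up to time $t$, are
\[
\alpha_t(\theta):=\gamma_t\sum_iq_i\hat\mu_{it}(\theta),\qquad U_t(\theta):=\sum_{\tau=1}^t\alpha_\tau(\theta).
\]
The random set of \emph{persistent} hypotheses is $\A:=\{\theta:U_\infty(\theta)=\infty\}$.
\end{definition}

Since $\sum_\theta U_t(\theta)=\Gamma_t$, the set $\A$ is nonempty exactly when $\Gamma_\infty=\infty$. Let $(\Phi_u)_{u\in\R}$ be the flow on $V$ of
\[
\frac{d\eta}{du}=F(\eta):=g-P(\eta).
\]
The \emph{revision path} of a reading $p=P(\eta)$ is $p^u:=P(\Phi_u\eta)$, $u\ge0$. It converges to $g$. The next result says that each hypothesis travels along such a path, with attention as its clock. From now on, $b:=a/12$.

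\begin{proposition}[Interpretations follow revision paths]\label{prop:track}
For every $\beta>0$ there is $K<\infty$ such that, with probability at least $1-\beta$, for all $\theta$ and all $0\le r\le t$,
\begin{equation}\label{eq:track}
\|\eta_t(\theta)\|\le K,\qquad\bigl\|\eta_t(\theta)-\Phi_{U_t(\theta)-U_r(\theta)}\,\eta_r(\theta)\bigr\|\le K(r+1)^{-b}.
\end{equation}
The constant $K$ depends on the step sizes only through $a$ and $c$, and on the initial beliefs only through $\max_{i,j,\theta}\mu_{i,0}(\theta)/\mu_{j,0}(\theta)$.
\end{proposition}

The obstacle is that the reading of $\theta$ is actually pulled toward the mixture of the $f_i$ with weights proportional to $q_i\hat\mu_{it}(\theta)$. This mixture equals $g$ when agents agree about $\theta$, but private signals keep separating their beliefs. Agreement on average over time would not suffice, because $\theta$ could collect all of its attention at the exceptional dates. Lemma~\ref{lem:agree} shows that the accumulated disagreement about $\theta$ is small relative to the accumulated belief in $\theta$.

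\subsection{The limiting interpretation}

\begin{theorem}[Consensus of interpretations]\label{thm:l}
Almost surely, for every $\theta$ there is a full-support distribution $l^\infty(\cdot\mid\theta)$ such that $l_{it}(\cdot\mid\theta)\to l^\infty(\cdot\mid\theta)$ for all $i$. If $\theta\in\A$, then $l^\infty(\cdot\mid\theta)=g$.
\end{theorem}

\begin{remark}[Step sizes must vanish]
Almost surely, there are infinitely many dates at which all agents observe a given signal $s$. At each of them, the $s$-coordinate of $\sum_\theta\eta_t(\theta)$ increases by $\gamma_t\sum_{i,\theta}q_i\hat\mu_{it}(\theta)(1-l_{it}(s\mid\theta))$. Convergence to full-support limits therefore requires $\gamma_t\to0$.
\end{remark}

\paragraph{In the running example.}
If $\Gamma_\infty=\infty$, at least one hypothesis comes to predict that $66\%$ of severe cases are unvaccinated, whatever it predicted at first.

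\section{Belief Dynamics and Consistency}\label{sec:beliefs}

\subsection{Group confidence and the optimal hypothesis set}

\begin{definition}[Group confidence]
The score of a reading $p$ is $\C(p):=-\sum_i\pi_i\Dkl{f_i}{p}$. The group confidence of $\theta$ at time $t$ and in the limit are
\[
C_t(\theta):=\C\bigl(P(\eta_t(\theta))\bigr),\qquad C_\infty(\theta):=\C\bigl(l^\infty(\cdot\mid\theta)\bigr).
\]
We write $C:=C_0$, $\Theta^*:=\argmax C$ and $\Theta^\infty:=\argmax C_\infty$.
\end{definition}

Thus $C$ and $\Theta^*$ are the group confidence and the optimal set of \cite{RC}. As noted there, $\C(p)+\Dkl{\bar f}{p}$ does not depend on $p$. Let
\[
\phi_{it}(\theta,\theta'):=\log\frac{\mu_{it}(\theta)}{\mu_{it}(\theta')},\qquad\bar\phi_t:=\sum_i\pi_i\phi_{it}.
\]

\begin{proposition}[Finite-time log-odds]\label{prop:odds}
The constant and the event in Proposition~\ref{prop:track} can be chosen so that, in addition, for all $i,\theta,\theta'$ and $t\ge0$,
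\begin{equation}\label{eq:odds}
\Bigl|\phi_{it}(\theta,\theta')-\bar\phi_0(\theta,\theta')-\sum_{\tau=0}^{t-1}\bigl(C_\tau(\theta)-C_\tau(\theta')\bigr)\Bigr|\le K(t+1)^{1-b}.
\end{equation}
\end{proposition}

We can now state the main result. Agent $i$'s \emph{forecast} of her signal at time $t$ is $\hat f_{it}:=\sum_\theta\hat\mu_{it}(\theta)\,l_{it}(\cdot\mid\theta)$.

\begin{theorem}[Consistency with responsive interpretations]\label{thm:main}
Under Assumption~\ref{ass}, the following hold almost surely for every agent $i$.
\begin{enumerate}
\item[(i)] For every $\theta$,
\begin{equation}\label{eq:rate}
\frac1t\log\mu_{it}(\theta)\longrightarrow C_\infty(\theta)-\max_{\theta'}C_\infty(\theta').
\end{equation}
In particular, every hypothesis outside $\Theta^\infty$ is discarded exponentially fast.
\item[(ii)] $\sum_\theta|C_\infty(\theta)-C(\theta)|\le2\Gamma_\infty$.
\item[(iii)] If $\Gamma_\infty=\infty$, then $\emptyset\ne\A\subseteq\Theta^\infty$ and $\max C_\infty=\C(g)$. The limit in \eqref{eq:rate} is then
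\[
\Dkl{\bar f}{g}-\Dkl{\bar f}{l^\infty(\cdot\mid\theta)},
\]
and the forecasts satisfy $\Gamma_t^{-1}\sum_{\tau\le t}\gamma_\tau\|\hat f_{i\tau}-g\|\to0$.
\item[(iv)] If $\Gamma_\infty=\infty$ and $g=\bar f$, then $\Theta^\infty=\{\theta:l^\infty(\cdot\mid\theta)=\bar f\}$ and $\hat f_{it}\to\bar f$.
\end{enumerate}
\end{theorem}

For $\gamma_t\equiv0$ and static networks, parts (i) and (ii) give Theorem 5.4 of \cite{RC}. They also show that a unique maximizer of $C$ is still learned almost surely whenever its lead exceeds $2\Gamma_\infty$.

Part (iii) has no counterpart in \cite{RC}. The best long-run score is $\C(g)$, whatever the initial readings. If all of them fit worse than $g$, one improves until it equals $g$. Any that fits better than $g$ attracts attention until it has lost that advantage. Part (iv) applies when agents observe the same distribution, or when $q=\pi$. Revision then removes misspecification relative to the pooled data.

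\subsection{Ties in the absence of revision}

The consistency theorem of \cite{RC} does not say how belief is divided within $\Theta^*$. Partition $\Theta^*$ into \emph{classes} of hypotheses that have the same consensus interpretation $l^*$.

\begin{theorem}[Beliefs at a tie]\label{thm:ties}
Let $\gamma_t\equiv0$. Almost surely, for every agent $i$ and every class $H$:
\begin{enumerate}
\item[(i)] for $\theta,\theta'\in H$, the ratio $\mu_{it}(\theta)/\mu_{it}(\theta')$ has a limit in $(0,\infty)$ that does not depend on $i$;
\item[(ii)] $\limsup_t\mu_{it}(H)=1$, and $\liminf_t\mu_{it}(H)=0$ unless $H=\Theta^*$.
\end{enumerate}
Consequently, almost surely, $\mu_{it}(\theta)\to0$ if and only if $\theta\notin\Theta^*$, the population learns $\theta$ if and only if $\Theta^*=\{\theta\}$, and beliefs converge if and only if there is only one class.
\end{theorem}

\paragraph{In the running example.}
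The divergence $\Dkl{\bar f}{p}$ is about $0.61$ for the consensus reading of $\theta_E$, $0.28$ for that of $\theta_{NE}$, and $0.03$ for $p=g$. Nonsummable revision therefore lowers the smallest divergence from $0.28$ to $0.03$. It does not reach zero, because the two networks weigh the communities differently.

\section{Characterizing What the Population Learns}\label{sec:char}

\subsection{Strong priors confirm themselves}

Without revision, the initial beliefs have no effect on which hypotheses are discarded. With revision they can decide the outcome.

\begin{theorem}[Lock-in]\label{thm:lock}
Let $\Gamma_\infty=\infty$, and suppose that $C(\theta')<\C(g)$ for every $\theta'\ne\theta$. Let all agents start from the same prior $\mu_0$. Then the probability that every $\theta'\neq\theta$ is discarded exponentially fast tends to one as $\mu_0(\theta)\to1$.
\end{theorem}

Nothing is assumed about the initial fit of $\theta$ itself. If $g=\bar f$ and no consensus reading equals $\bar f$, the theorem applies to every hypothesis. The forecasts then converge to $\bar f$, while a strong enough prior selects the hypothesis that gets the credit.

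\subsection{Slow revision}

Now fix the initial beliefs and make the steps small, keeping $\Gamma_\infty=\infty$. A hypothesis must then remain competitive at each point of its path in order to keep moving.

\begin{definition}[Path confidence]
The path confidence of a reading $p$ is $I(p):=\inf_{u\ge0}\C(p^u)$. We write $I(\theta):=I(l^*(\cdot\mid\theta))$ and $I^*:=\max_\theta I(\theta)$. A hypothesis $\theta$ is \emph{protected} if $I(p)=\C(g)$ for every $p$ in a neighborhood of $l^*(\cdot\mid\theta)$.
\end{definition}

We always have $I(p)\le\min\{\C(p),\C(g)\}$, so protected hypotheses maximize $I$.

\begin{theorem}[Selection under slow revision]\label{thm:slow}
For every $\beta>0$ there is $\delta>0$ such that, whenever $\Gamma_\infty=\infty$ and $\gamma_t\le\delta/t$ for all $t$, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] Every persistent hypothesis maximizes $I$. Every $\theta$ with $C(\theta)<I^*$ is discarded exponentially fast.
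\item[(ii)] Every protected $\theta$ satisfies $\liminf_tU_t(\theta)/\Gamma_t>0$. If two hypotheses are protected, then $\mu_{it}(\theta')\not\to1$ for every $i$ and every $\theta'\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two explicit cases]\label{cor}
Suppose that $\Theta^*=\{\theta^\star\}$, and let $\Theta^+:=\{\theta:C(\theta)>\C(g)\}$. Under the conditions of Theorem~\ref{thm:slow}, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] If $g=\bar f$, the population learns $\theta^\star$ exponentially fast.
\item[(ii)] Let $|S|=2$ and $C(\theta)\ne\C(g)$ for all $\theta$. If $|\Theta^+|\le1$, the population learns $\theta^\star$ exponentially fast. If $|\Theta^+|\ge2$, then $\A=\Theta^\infty=\Theta^+$, the readings of all these hypotheses converge to $g$, and no hypothesis is learned.
\end{enumerate}
\end{corollary}

The last case is defined by strict inequalities, so it occurs on an open set of configurations. For each of them, $\theta^\star$ is learned almost surely if $\gamma_t\equiv0$. If $\gamma_t=\delta/t$, the probability of learning it tends to zero as $\delta\downarrow0$.

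\paragraph{In the running example.}
Here $\Theta^+$ is empty, so under slow revision the population learns $\theta_{NE}$ with high probability. It ends up expecting an ineffective vaccine to leave $34\%$ of severe cases among the vaccinated. With $70\%$ coverage, that figure describes an effective vaccine. By Theorem~\ref{thm:lock}, a strong enough prior on $\theta_E$ would lead to the same expectation and the opposite verdict.

Now take $\pi=(7/8,1/8)$, so that $\bar f=0.35$, and let both communities read $\theta_E$ as $0.5$ and $\theta_{NE}$ as $0.25$. The three divergences become about $0.046$, $0.025$ and $0.119$. Both hypotheses now lie in $\Theta^+$. Without revision the population learns $\theta_{NE}$. With slow revision it very probably learns neither, because believing a hypothesis eventually makes its reading fit worse.

\section{Discussion}\label{sec:disc}

\paragraph{Two channels.}
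In \cite{RC}, the interpretation network determines what hypotheses mean and the belief network determines whose data count. With nonsummable revision, the long-run forecast $g$ is determined by the data, the responsiveness of the agents and the interpretation network. The belief network still affects which hypothesis is attached to that forecast. If only one agent responds to data, then $g$ is her own signal distribution, however small her influence.

\paragraph{Limitations and future work.}
We treat one revision rule, and (A1) requires the influence vectors to stay fixed while the networks vary. For general priors and step sizes we do not compute the law of $l^\infty$, nor the division of belief within $\Theta^\infty$. Theorem~\ref{thm:slow} does not resolve ties in $I$ between unprotected hypotheses. We have not tried to optimize the exponent $b$.

\section{Conclusions}\label{sec:conc}

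Consensus of interpretations and exponential concentration of beliefs both survive when interpretations respond to signals and beliefs. If the total amount of revision is small, a unique optimum of \cite{RC} is still learned. If it is infinite, the persistent hypotheses all come to predict the same explicit distribution, and the population's verdict can depend on its prior or fail to settle on any hypothesis.

\appendix

\section{Flow and Network Estimates}

Below, $K$ is a deterministic constant that may change from line to line. Unless stated otherwise, it depends on the step sizes and initial beliefs only as allowed in Proposition~\ref{prop:track}. We write $X\asymp Y$ for $Y/K\le X\le KY$, and omit the arguments $\theta,\theta'$ when they are fixed.

\begin{lemma}[The flow]\label{lem:flow}
The field $F$ is $1$-Lipschitz and $\|F\|\le\sqrt2$. For $u\ge0$, the map $\Phi_u$ is $1$-Lipschitz and $\Phi_{-u}$ is $e^u$-Lipschitz. Every closed ball centered at $\eta_g$ is invariant under $\Phi_u$, and on it $\Phi_u$ is $e^{-\lambda u}$-Lipschitz for some $\lambda\in(0,1]$ depending on the ball. The function $\C\circ P$ is concave and $\sqrt2$-Lipschitz.
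\end{lemma}

\begin{proof}
Two distributions are at distance at most $\sqrt2$. At $p=P(\eta)$, the Jacobian of $P$ is the symmetric matrix $\operatorname{diag}(p)-pp^\top$. Its quadratic form is $\operatorname{Var}_p(v)$, which lies between $\min_sp(s)\|v\|^2$ and $\|v\|^2$ for $v\in V$. The claims on $\Phi$ follow by differentiating the squared distance between two solutions and using $F(\eta_g)=0$. The gradient of $\C\circ P$ is $\bar f-P(\eta)$, which gives the last claim.
\end{proof}

Let $\eta_{it}(\theta)$ be the logit of $l_{it}(\cdot\mid\theta)$. For a pair $(\theta,\theta')$ put
\[
x_{it}:=\log\frac{l_{it}(\omega_{it}\mid\theta)}{l_{it}(\omega_{it}\mid\theta')},\qquad
\nu_t(s):=\log\frac{P(\eta_t(\theta))(s)}{P(\eta_t(\theta'))(s)},\qquad
\sigma_t:=\|\eta_t(\theta)-\eta_t(\theta')\|.
\]

\begin{lemma}[Network estimates]\label{lem:net}
On every sample path, for all $t\ge1$,
\begin{gather}
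\|\eta_t-\eta_{t-1}\|\le\sqrt2\,\alpha_t,\qquad|C_t-C_{t-1}|\le2\alpha_t,\qquad\|\eta_{it}-\eta_{t-1}\|\le Kt^{-a},\label{N1}\\
|x_{it}-\nu_{t-1}(\omega_{it})|+\|\nu_t-\nu_{t-1}\|_\infty\le Kt^{-a},\label{N2}\\
|\phi_{it}-\bar\phi_t|\le K(\sigma_t+t^{-a}).\label{N3}
\end{gather}
\end{lemma}

\begin{proof}
In logits, \eqref{S1} is multiplication by $A'_t$, and \eqref{S4} adds the vector $\kappa_i\gamma_t\hat\mu_{it}(\theta)(e_{\omega_{it}}-l_{it}(\cdot\mid\theta))\in V$. Since $\pi'^\top A'_t=\pi'^\top$,
\begin{equation}\label{eq:step}
\eta_t-\eta_{t-1}=\gamma_t\sum_iq_i\hat\mu_{it}(\theta)\bigl(e_{\omega_{it}}-l_{it}(\cdot\mid\theta)\bigr).
\end{equation}
With Lemma~\ref{lem:flow}, this gives the first two bounds in \eqref{N1}. Unrolling the recursion and using (A1),
\begin{equation}\label{eq:mix1}
\|\eta_{it}-\eta_{t-1}\|\le K\rho^t+K\sum_{\tau=1}^{t-1}\rho^{t-\tau}\gamma_\tau.
\end{equation}
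For $1\le\tau\le t$ we have $t\le\tau(t-\tau+1)$, and hence
\begin{equation}\label{eq:conv}
\sum_{\tau=1}^t\rho^{t-\tau}(t-\tau+1)\tau^{-a}\le Kt^{-a}.
\end{equation}
This completes \eqref{N1}. Each map $\eta\mapsto\log P(\eta)(s)$ is $\sqrt2$-Lipschitz, which gives \eqref{N2} and $\|\nu_t\|_\infty\le\sqrt2\sigma_t$.

By \eqref{S2} and \eqref{S3}, the vector of log-odds satisfies $\phi_t=A_t\phi_{t-1}+x_t$. Therefore
\begin{equation}\label{eq:mix2}
\bar\phi_t=\bar\phi_{t-1}+\sum_i\pi_ix_{it},\qquad|\phi_{it}-\bar\phi_t|\le K\rho^t+K\sum_{\tau=1}^t\rho^{t-\tau}\|x_\tau\|_\infty.
\end{equation}
The term $K\rho^t$ involves only $\phi_0-\bar\phi_0\one$, because $A_t\cdots A_1-\one\pi^\top$ annihilates $\one$. By \eqref{N1} and \eqref{N2}, $\|x_\tau\|_\infty\le\sqrt2\sigma_t+K(t-\tau+1)\tau^{-a}$. Now \eqref{eq:conv} gives \eqref{N3}.
\end{proof}

Let $\bar\mu_t$ be the belief whose log-odds are $\bar\phi_t$. The log-odds of $\hat\mu_{i,t+1}$ are averages of the $\phi_{jt}$. They therefore satisfy \eqref{N3} as well, and for any $\theta'$,
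\begin{equation}\label{eq:att}
\alpha_{t+1}(\theta)\le\gamma_{t+1}\max_j\exp\phi_{jt}(\theta,\theta').
\end{equation}
If the logits $\eta_t(\cdot)$ are bounded by a constant, \eqref{N3} also gives
\begin{equation}\label{eq:comp}
\mu_{it}(\theta)\asymp\bar\mu_t(\theta)\asymp\hat\mu_{j,t+1}(\theta)\qquad\text{for all }i,j,\theta.
\end{equation}

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:l}}

The noise in \eqref{eq:step} is $M_t(\theta):=\gamma_t\sum_iq_i\hat\mu_{it}(\theta)(e_{\omega_{it}}-f_i)$. It is a martingale difference, since $\hat\mu_{it}$ is $\F_{t-1}$-measurable.

\begin{lemma}[Noise and stability]\label{lem:noise}
For every $\beta>0$ there are constants $T_0$ and $B$ such that, with probability at least $1-\beta$, for every $\theta$ we have $\sup_t\|\eta_t\|\le B$ and
\begin{equation}\label{eq:noise}
\Bigl\|\sum_{\tau=r+1}^tM_\tau\Bigr\|_\infty\le r^{-a/4}(1+U_t-U_r)\qquad\text{for all }T_0\le r\le t.
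\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$, $s$ and $r\ge1$. Put $\varepsilon:=r^{-a/4}$ and $y:=\varepsilon r^a/c$, so that $y\alpha_\tau\le\varepsilon$ for $\tau>r$. Given $\F_{\tau-1}$, the coordinate $M_\tau(s)$ is centered and lies in an interval of length $\alpha_\tau$. By Hoeffding's lemma,
\[
\E[e^{\pm yM_\tau(s)}\mid\F_{\tau-1}]\le e^{y^2\alpha_\tau^2/8}\le e^{y\varepsilon\alpha_\tau}.
\]
Thus $\exp\{y\sum_{\tau=r+1}^t(\pm M_\tau(s)-\varepsilon\alpha_\tau)\}$ is a supermartingale started at one. It ever exceeds $e^{y\varepsilon}$ with probability at most $e^{-y\varepsilon}=\exp(-r^{a/2}/c)$. This is summable in $r$, so \eqref{eq:noise} holds with the required probability for large $T_0$.

Let $f_{\min}:=\min_{i,s}f_i(s)$, and enlarge $T_0$ so that $T_0^{-a/4}\le f_{\min}/2$. Choose $B_0$ such that all coordinates of $\eta_t$ are at least $-B_0$ for $t\le T_0$, and such that $\eta_{\tau-1}(s)<-B_0$ implies $l_{i\tau}(s\mid\theta)\le f_{\min}/2$ for all $i$. This is possible by \eqref{N1} and the bound $P(\eta)(s)\le e^{\eta(s)}$ on $V$.

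Suppose that $\eta_t(s)<-B_0$, and let $r>T_0$ be the first date of the current run of dates with this property. Then $\eta_r(s)\ge-B_0-c$. By \eqref{eq:step} and \eqref{eq:noise},
\[
\eta_t(s)-\eta_r(s)\ge\tfrac12f_{\min}(U_t-U_r)-r^{-a/4}(1+U_t-U_r)\ge-1.
\]
So all coordinates stay above $-B_0-c-1$. Since they sum to zero, $\eta_t$ is bounded.
\end{proof}

From now on, constants may depend on $B$. Let $\B_t$ be the event that $\|\eta_t(\theta')\|\le B$ for all $\theta'$. Fix $\theta$, and measure the disagreement about it by
\[
d_t:=\max_i|\hat\mu_{i,t+1}(\theta)-\bar\mu_t(\theta)|\in[0,1].
\]
This variable is $\F_t$-measurable.

\begin{lemma}[Relative agreement]\label{lem:agree}
There are constants $K$ and $T_1$ with the following property. For every integer $T\ge T_1$, on $\bigcap_t\B_t$ and outside an event of probability at most $T^{-3}$,
\begin{equation}\label{eq:agree}
\sum_{\tau=r}^td_\tau\le KT^{-b}\sum_{\tau=r}^t\bar\mu_\tau(\theta)+KT^{a/2}\log T\qquad\text{for all }T\le r\le t<2T.
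\end{equation}
\end{lemma}

\begin{proof}
Take $T$ large, and put $k:=\lfloor T^{a/2}\rfloor$, $J:=\lfloor k^{1/3}\rfloor$ and $\varepsilon:=J^{-1/2}\asymp T^{-b}$. In Steps 1--3 we fix $t\in[T,2T)$, set $t_0:=t-k\ge T/2$, and work conditionally on $\F_{t_0}$, on the event $\B_{t_0}$.

\emph{Step 1: freezing the interpretations.} Write $p_{\theta'}:=P(\eta_{t_0}(\theta'))$. For a real array $z=(z_i(s))_{i,s}$, define a belief $w_z$ and a number $h(z)\in[0,K]$ by
\[
w_z(\theta')\propto\bar\mu_{t_0}(\theta')\exp\Bigl\{\sum_{i,s}\pi_iz_i(s)\log p_{\theta'}(s)\Bigr\},\qquad
h(z):=w_z(\theta)\sum_{\theta'}w_z(\theta')\Dkl{p_\theta}{p_{\theta'}}.
\]
Let $Z_j$ be the array that counts how often each agent observes each signal at dates $t_0+1,\dots,t_0+j$. Its rows are independent multinomial vectors, independent of $\F_{t_0}$. For $j\le2k$, \eqref{N2} and \eqref{eq:mix2} show that the log-odds of $\bar\mu_{t_0+j}$ and of $w_{Z_j}$ differ by at most $Kk^2T^{-a}\le K$. Hence
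\begin{equation}\label{eq:freeze}
\bar\mu_{t_0+j}(\theta')\asymp w_{Z_j}(\theta')\qquad\text{for all }\theta'\text{ and }j\le2k.
\end{equation}

Let $t\le\tau\le t+J$. By \eqref{N1}, the logits move by at most $KT^{-a/2}$ between $t_0$ and $\tau$. By \eqref{N3}, we can write $\hat\mu_{i,\tau+1}(\theta')\propto\bar\mu_\tau(\theta')e^{\xi(\theta')}$, where $\xi(\theta)=0$ and $|\xi(\theta')|\le K(\sigma_{t_0}(\theta,\theta')+T^{-a/2})\le K$. Then $\hat\mu_{i,\tau+1}(\theta)=\bar\mu_\tau(\theta)/\sum_{\theta'}\bar\mu_\tau(\theta')e^{\xi(\theta')}$, so
\[
d_\tau\le K\bar\mu_\tau(\theta)\sum_{\theta'}\bar\mu_\tau(\theta')\bigl(\sigma_{t_0}(\theta,\theta')+T^{-a/2}\bigr).
\]
The entries of the $p_{\theta'}$ are bounded away from zero, so Pinsker's inequality gives $\sigma_{t_0}(\theta,\theta')^2\le K\Dkl{p_\theta}{p_{\theta'}}$. Using $\sigma\le\varepsilon+\sigma^2/\varepsilon$ and \eqref{eq:freeze}, we obtain
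\begin{equation}\label{eq:dh}
d_{t+j}\le K\varepsilon\,\bar\mu_{t+j}(\theta)+K\varepsilon^{-1}h(Z_{k+j}),\qquad0\le j\le J.
\end{equation}

\emph{Step 2: a direction that favors $\theta$ against every rival.} Let $v$ be the array whose rows all equal $p_\theta$. Differentiation gives
\[
\frac{d}{dy}w_{z+yv}(\theta)=h(z+yv),\qquad\text{and so}\qquad\int_0^Jh(z+yv)\,dy\le w_{z+Jv}(\theta).
\]
For $0\le j\le J$, round $jv$ to a nonnegative integer array $v_j$ with row sums $j$, changing each entry by at most one. A bounded change in $z$ changes each $w_z(\theta')$, and hence $h(z)$, by a bounded factor. Therefore
\begin{equation}\label{eq:line}
\sum_{j=0}^{J-1}h(z+v_j)\le Kw_{z+v_J}(\theta)\qquad\text{for every }z.
\end{equation}

\emph{Step 3: shifting the counts.} Call an integer array $z$ \emph{typical} if its row sums are $k$ and $|z_i(s)-kf_i(s)|\le k^{2/3}$ for all $i,s$. For typical $z$ and $j\le J$, the multinomial formula writes $\Pr(Z_{k+j}=z+v_j)/\Pr(Z_k=z)$ as a product of $nj$ factors of the form
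\[
\frac{(k+j')f_i(s)}{z_i(s)+j''}=1+O(k^{-1/3}),\qquad1\le j',j''\le J.
\]
Here we used (A3). Since $j\le k^{1/3}$, it follows that $\Pr(Z_{k+j}=z+v_j)\asymp\Pr(Z_k=z)$. By Hoeffding's inequality, $Z_{k+j}-v_j$ fails to be typical with probability at most $\chi:=K\exp(-k^{1/3}/4)$. Applying the comparison of probabilities, then \eqref{eq:line}, and then the comparison with $j=J$, we get
\begin{align*}
\sum_{j<J}\E\,h(Z_{k+j})
&\le K\sum_{z\text{ typical}}\Pr(Z_k=z)\sum_{j<J}h(z+v_j)+KJ\chi\\
&\le K\sum_{z\text{ typical}}\Pr(Z_{k+J}=z+v_J)\,w_{z+v_J}(\theta)+KJ\chi\\
&\le K\,\E\,w_{Z_{k+J}}(\theta)+KJ\chi.
\end{align*}
Define
\[
X_t:=\frac{\one_{\B_{t-k}}}{J}\sum_{j<J}d_{t+j},\qquad
Y_t:=K_1\varepsilon\Bigl(\bar\mu_{t+J}(\theta)+\frac1J\sum_{j<J}\bar\mu_{t+j}(\theta)\Bigr)+\frac1T.
\]
We combine the last estimate with \eqref{eq:freeze}, \eqref{eq:dh} and $(J\varepsilon)^{-1}=\varepsilon$. For a suitable constant $K_1$ and all large $T$, this gives
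\begin{equation}\label{eq:XY}
X_t,Y_t\in[0,1],\qquad\E[X_t\mid\F_{t-k}]\le\E[Y_t\mid\F_{t-k}].
\end{equation}
Outside $\B_{t-k}$ the inequality is trivial.

\emph{Step 4: from expectations to sample paths.} For $x,y\in[0,1]$, the bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $e^{(x-2y)/8}\le1+(9x-12y)/64$. By \eqref{eq:XY},
\[
\E[e^{(X_t-2Y_t)/8}\mid\F_{t-k}]\le1.
\]
Both $X_t$ and $Y_t$ are $\F_{t+k}$-measurable. The product of these exponentials over an arithmetic progression of step $2k$ in $[T,2T)$ therefore has expectation at most one. So the sum of $X_\tau-2Y_\tau$ over the progression exceeds $40\log T$ with probability at most $T^{-5}$. There are at most $T^2$ such progressions, and every interval is a disjoint union of at most $2k$ of them. Outside an event of probability at most $T^{-3}$, we thus have
\[
\sum_{\tau=r}^t(X_\tau-2Y_\tau)\le80k\log T\qquad\text{for all }T\le r\le t<2T.
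\]
Shifting the index by $j\le J$ changes a sum of consecutive terms in $[0,1]$ by at most $J$. On $\bigcap_t\B_t$ this gives \eqref{eq:agree}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Apply Lemma~\ref{lem:noise} with $\beta/3$. Apply Lemma~\ref{lem:agree} to every $\theta$ and to all powers of two $T$ beyond a threshold, chosen so that the exceptional probabilities sum to at most $\beta/3$. We work on the resulting event, fix $\theta$, and take $r$ larger than a suitable constant.

The step sizes are nonincreasing. Summation by parts in \eqref{eq:agree} therefore bounds the sum of $\gamma_{\tau+1}(d_\tau-KT^{-b}\bar\mu_\tau(\theta))$ over any subinterval of $[T,2T)$ by $KT^{-a/2}\log T$. By \eqref{eq:comp}, $\gamma_{\tau+1}\bar\mu_\tau(\theta)\le K\alpha_{\tau+1}$. Summing over the dyadic intervals that meet $[r,t)$ yields
\begin{equation}\label{eq:bias}
\sum_{\tau=r+1}^t\gamma_\tau d_{\tau-1}\le Kr^{-b}(1+U_t-U_r).
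\end{equation}
Since $\sum_iq_i(f_i-g)=0$, equation \eqref{eq:step} can be written as
\begin{align*}
\eta_\tau-\eta_{\tau-1}={}&\alpha_\tau F(\eta_{\tau-1})+M_\tau+\gamma_\tau\sum_iq_i\bigl(\hat\mu_{i\tau}(\theta)-\bar\mu_{\tau-1}(\theta)\bigr)(f_i-g)\\
&+\gamma_\tau\sum_iq_i\hat\mu_{i\tau}(\theta)\bigl(P(\eta_{\tau-1})-l_{i\tau}(\cdot\mid\theta)\bigr).
\end{align*}
The last two terms have norms at most $\sqrt2\gamma_\tau d_{\tau-1}$ and $K\alpha_\tau\tau^{-a}$. By \eqref{eq:noise} and \eqref{eq:bias},
\[
\Bigl\|\eta_t-\eta_r-\sum_{\tau=r+1}^t\alpha_\tau F(\eta_{\tau-1})\Bigr\|\le Kr^{-b}(1+U_t-U_r).
\]
The points $\Phi_{U_t-U_r}\eta_r$ satisfy the same inequality in place of $\eta_t$, since an Euler step of length $\alpha_\tau$ has error at most $\alpha_\tau^2\le cr^{-a}\alpha_\tau$. The discrete Gronwall inequality now proves \eqref{eq:track} whenever $U_t-U_r\le1+c$.

For general $t$, cut $(r,t]$ into consecutive pieces whose attention lies in $[1,1+c]$, except that the last may have less. All $\eta_\tau$ lie in a fixed ball centered at $\eta_g$. By Lemma~\ref{lem:flow}, each full piece multiplies the previous error by at most $e^{-\lambda}$ and adds at most $Kr^{-b}$. The last piece adds at most $Kr^{-b}$. Summing the geometric series proves \eqref{eq:track}. The finitely many small values of $r$ are covered by enlarging $K$, since both points lie in the same ball.
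\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l}]
Work on the event of Proposition~\ref{prop:track}. For fixed $r$, the points $\Phi_{U_t-U_r}\eta_r$ converge as $t\to\infty$, and their limit is $\eta_g$ if $U_\infty=\infty$. Every limit point of the bounded sequence $(\eta_t)$ is within $K(r+1)^{-b}$ of this limit. Letting $r\to\infty$ shows that $\eta_t$ converges, and that its limit is $\eta_g$ if $\theta\in\A$. By \eqref{N1}, every $\eta_{it}$ has the same limit. Since $\beta$ is arbitrary, this holds almost surely.
\end{proof}

\subsection{Proofs of Section~\ref{sec:beliefs}}

\begin{proof}[Proof of Proposition~\ref{prop:odds}]
Given $\F_{\tau-1}$, the mean of $\sum_i\pi_i\nu_{\tau-1}(\omega_{i\tau})$ is $\langle\bar f,\nu_{\tau-1}\rangle=C_{\tau-1}(\theta)-C_{\tau-1}(\theta')$. Subtract this mean and multiply by $\one_{\B_{\tau-1}}$. The result is a martingale difference bounded by a constant. By Azuma's inequality and a union bound, with probability at least $1-\beta/3$ its partial sums are bounded by $Kt^{3/4}$ in absolute value, for all $t$ and all pairs of hypotheses.

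Intersect this event with the one constructed in the proof of Proposition~\ref{prop:track}, which has probability at least $1-2\beta/3$ and on which all the indicators equal one. By \eqref{eq:mix2}, \eqref{N2} and \eqref{N3}, the left side of \eqref{eq:odds} is at most $K+Kt^{3/4}+K\sum_{\tau\le t}\tau^{-a}\le K(t+1)^{1-b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:l}, $C_t\to C_\infty$. Since $\beta$ is arbitrary, \eqref{eq:odds} gives $\phi_{it}(\theta,\theta')/t\to C_\infty(\theta)-C_\infty(\theta')$ almost surely. The largest belief lies in $[1/m,1]$, so $\log\mu_{it}(\theta)$ is within $\log m$ of $\min_{\theta'}\phi_{it}(\theta,\theta')$. This proves (i). Part (ii) follows by summing $|C_t-C_{t-1}|\le2\alpha_t$ over $t$ and $\theta$.

Let $\Gamma_\infty=\infty$, so that $\A\ne\emptyset$. If $\theta\notin\Theta^\infty$, then $\alpha_t(\theta)$ decays exponentially by \eqref{eq:att}, and so $\theta\notin\A$. Thus $\A\subseteq\Theta^\infty$, and Theorem~\ref{thm:l} gives $\max C_\infty=\C(g)$. The formula for the rate follows because $\C(p)+\Dkl{\bar f}{p}$ is constant. Next,
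\[
\|\hat f_{it}-g\|\le\max_{\theta\in\A}\|l_{it}(\cdot\mid\theta)-g\|+\sqrt2\sum_{\theta\notin\A}\hat\mu_{it}(\theta).
\]
The first term tends to zero. By \eqref{eq:comp}, the second has a finite $\gamma_t$-weighted sum. This proves (iii). If $g=\bar f$, then $g$ is the only maximizer of $\C$, and (iv) follows from (i), (iii) and Theorem~\ref{thm:l}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Now $\nu_t$ does not depend on $t$, and we denote it by $\nu_{\theta,\theta'}$. By \eqref{eq:mix1}, $x_{it}=\nu_{\theta,\theta'}(\omega_{it})+O(\rho^t)$. Within a class, $\nu_{\theta,\theta'}=0$. Then \eqref{eq:mix2} shows that $\bar\phi_t$ converges to a finite limit and that $\phi_{it}-\bar\phi_t\to0$. This proves (i).

If $H=\Theta^*$, part (ii) follows from Theorem~\ref{thm:main}. Otherwise fix $\theta\in H$. For $\theta'\in\Theta^*\setminus H$ we have $\langle\bar f,\nu_{\theta,\theta'}\rangle=0$, so \eqref{eq:mix2} gives
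\[
\phi_{it}(\theta,\theta')=\langle W_t,\nu_{\theta,\theta'}\rangle+O(1),\qquad W_t:=\sum_{\tau=1}^t\sum_j\pi_j(e_{\omega_{j\tau}}-f_j).
\]
The walk $W_t$ is centered, and its covariance is nondegenerate on $V$ by (A3). Let $G(v):=\min_{\theta'\in\Theta^*\setminus H}\langle v,\nu_{\theta,\theta'}\rangle$. The open cone $\{v\in V:G(v)>0\}$ is nonempty, because
\[
\langle l^*(\cdot\mid\theta)-\bar f,\nu_{\theta,\theta'}\rangle=\Dkl{l^*(\cdot\mid\theta)}{l^*(\cdot\mid\theta')}>0.
\]
By the central limit theorem, $\liminf_t\Pr(G(W_t)>\sqrt t)>0$. Hence the event $\{\limsup_tG(W_t)=\infty\}$ has positive probability. It is unaffected by changing finitely many signals, so it has probability one by Kolmogorov's zero--one law. Hypotheses outside $\Theta^*$ are discarded, and therefore $\limsup_t\mu_{it}(H)=1$. The same fact for another class gives $\liminf_t\mu_{it}(H)=0$.

By (i) and (ii), $\limsup_t\mu_{it}(\theta)>0$ for every $\theta\in\Theta^*$. The three equivalences follow from this, (i), (ii) and Theorem~\ref{thm:main}.
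\end{proof}

\subsection{Proofs of Section~\ref{sec:char}}

In these proofs we fix $\beta$ and work on the event where \eqref{eq:track} and \eqref{eq:odds} hold.

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
The constant $K$ is the same for all common priors. Let $L:=\min_{\theta'\ne\theta}\bar\phi_0(\theta,\theta')$, which tends to infinity as $\mu_0(\theta)\to1$. Choose $\Delta>0$ such that $C(\theta')\le\C(g)-3\Delta$ for all $\theta'\ne\theta$.

Choose $r$ with $K(r+1)^{-b}\le\Delta/4$. Then choose $T>r$ such that $\|\Phi_u\eta-\eta_g\|\le\Delta/4$ whenever $\|\eta\|\le K$ and $u\ge(\Gamma_T-\Gamma_r)/2$. By \eqref{eq:odds}, if $L$ is large then $\hat\mu_{it}(\theta)\ge1/2$ for all $i$ and $t\le T$. So $U_T(\theta)-U_r(\theta)\ge(\Gamma_T-\Gamma_r)/2$, and \eqref{eq:track} gives $C_t(\theta)\ge\C(g)-\Delta$ for all $t\ge T$.

Fix $\theta'\ne\theta$. We show by induction that $C_t(\theta')\le\C(g)-2\Delta$ for all $t$. This holds at $t=0$. If it holds at all dates before $t$, then \eqref{eq:odds} gives
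\begin{equation}\label{eq:lock}
\phi_{i\tau}(\theta',\theta)\le-L+K'-\Delta\tau+K(\tau+1)^{1-b}\qquad\text{for }\tau\le t,
\end{equation}
where $K'$ accounts for the dates before $T$. By \eqref{eq:att}, $U_t(\theta')\le K''e^{-L}$. Neither $K'$ nor $K''$ depends on $t$ or $L$. For large $L$, \eqref{N1} gives $C_t(\theta')\le C(\theta')+2U_t(\theta')\le\C(g)-2\Delta$, which completes the induction. Hence \eqref{eq:lock} holds at all dates, with probability at least $1-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We use (A4) with $a=c=1$, so that $b=1/12$ and $K$ does not depend on $\delta$. The initial beliefs are fixed, and we absorb $\bar\phi_0$ into $K$. Take $\delta\le b/4$, and note that $e^{U_t}\le e^{\Gamma_t}\le(et)^\delta$ for $t\ge1$.

\emph{Step 1: each reading lies on a path that starts near $l^*$.} Put $\zeta_t:=\Phi_{-U_t}\eta_t$. For $1\le r\le t\le2r$, Lemma~\ref{lem:flow} and \eqref{eq:track} give
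\[
\|\zeta_t-\zeta_r\|\le e^{U_t}Kr^{-b}\le Kr^{-b/2}.
\]
Summing over dyadic intervals, $\sup_{t\ge r}\|\zeta_t-\zeta_r\|\le Kr^{-b/2}$. For $t\le r$ we have $\|\zeta_t-\eta_0\|\le2\sqrt2\,\Gamma_r$. Given $\varepsilon>0$, we choose $r$ large and then $\delta$ small, and obtain
\begin{equation}\label{eq:pull}
\eta_t(\theta)=\Phi_{U_t(\theta)}\zeta_t(\theta),\qquad\|\zeta_t(\theta)-\eta_0(\theta)\|\le\varepsilon\qquad\text{for all }t,\theta.
\end{equation}

\emph{Step 2: proof of (i).} Let $\theta^\circ$ maximize $I$, and let $I(\theta)<I^*$. The function $\psi(u):=\C(P(\Phi_u\eta_0(\theta)))$ is $2$-Lipschitz. Choose $u_0\ge0$ and $\Delta>0$ with $\psi(u_0)\le I^*-4\Delta$, taking $u_0=0$ if $C(\theta)<I^*$. Then $\psi\le I^*-2\Delta$ on $[u_0,u_0+\Delta]$.

By \eqref{eq:pull}, $C_t(\theta)\le\psi(U_t(\theta))+2\varepsilon$ and $C_t(\theta^\circ)\ge I^*-2\varepsilon$. By \eqref{N1}, every hypothesis satisfies
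\[
\Bigl|\sum_{\tau=0}^{t-1}C_\tau-tC_t\Bigr|\le2\sum_{\tau=1}^t\tau\gamma_\tau\le2\delta t.
\]
Take $\varepsilon,\delta\le\Delta/8$. Whenever $U_t(\theta)\in[u_0,u_0+\Delta]$, \eqref{eq:odds} then gives
\begin{equation}\label{eq:barrier}
\phi_{it}(\theta,\theta^\circ)\le-\Delta t+K(t+1)^{1-b}.
\end{equation}
By \eqref{eq:att}, the sum of $\alpha_{t+1}(\theta)$ over these dates is at most $\delta K'$, where $K'$ does not depend on $\delta$. When $U_t(\theta)$ first reaches $u_0$, it exceeds $u_0$ by at most $\delta$. If $\delta(1+K')\le\Delta$, it therefore never exceeds $u_0+\Delta$, and $\theta\notin\A$. If $u_0=0$, then \eqref{eq:barrier} holds at every date, and $\theta$ is discarded exponentially fast.

\emph{Step 3: a protected hypothesis keeps a margin over $g$.} Let $\theta$ be protected, and put $Q(\eta):=\C(P(\eta))-\C(g)$. We have $\bar f\ne g$, since otherwise $I(p)<\C(g)$ for all $p\ne g$. So the logit $\bar\eta$ of $\bar f$ satisfies $Q(\bar\eta)>0$. Take $\varepsilon$ so small that $Q(\Phi_u\zeta)\ge0$ whenever $u\ge0$ and $\|\zeta-\eta_0(\theta)\|\le2\varepsilon$.

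Let $\eta:=\eta_t(\theta)$ and $R:=\varepsilon e^{-U_t(\theta)}$. Since $\Phi_{-u}$ is $e^u$-Lipschitz, \eqref{eq:pull} shows that $Q\ge0$ on the closed ball of radius $R$ around $\eta$. The point $\eta$ is a convex combination of a point of this ball and of $\bar\eta$, with weight $R/(R+\|\eta-\bar\eta\|)$ on $\bar\eta$. Concavity of $Q$ and boundedness of $\eta$ give the first of the bounds
\begin{equation}\label{eq:margin}
Q(\eta_t(\theta))\ge\varepsilon'e^{-U_t(\theta)},\qquad Q(\eta_t(\theta'))\le Ke^{-\lambda U_t(\theta')}\quad\text{for all }\theta',
\end{equation}
where $\varepsilon'>0$ and $\lambda\in(0,1]$ are constants. The second follows from \eqref{eq:pull}, Lemma~\ref{lem:flow} and $Q(\eta_g)=0$.

\emph{Step 4: proof of (ii).} For $0\le\tau<t$ we have $e^{\lambda(U_t-U_\tau)}\le(et/(\tau+1))^\delta$. The sum of the right side over $\tau$ is at most $e^\delta t/(1-\delta)\le2t$. By \eqref{eq:odds} and \eqref{eq:margin},
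\[
\phi_{it}(\theta',\theta)\le t\bigl(2Ke^{-\lambda U_t(\theta')}-\varepsilon'e^{-U_t(\theta)}\bigr)+K(t+1)^{1-b}.
\]
Consider the dates $t\ge1$ at which $\lambda U_t(\theta')\ge U_t(\theta)+\log(4K/\varepsilon')$. At these dates the right side is at most $-\frac12\varepsilon't(et)^{-\delta}+K(t+1)^{1-b}$. Since $\delta<b$, \eqref{eq:att} shows that the sum of $\alpha_{t+1}(\theta')$ over them is finite. Go back from any date $t$ to the last date that is not of this kind. As $U_t(\theta)$ is nondecreasing, we get
\[
U_t(\theta')\le U_t(\theta)/\lambda+O(1).
\]
Summing over $\theta'$ gives $\liminf_tU_t(\theta)/\Gamma_t\ge\lambda/m$.

Finally, suppose that two hypotheses are protected and that $\mu_{it}(\theta')\to1$ for some $i$ and $\theta'$. Some protected $\theta$ differs from $\theta'$. By \eqref{eq:comp}, $\hat\mu_{jt}(\theta)\to0$ for all $j$. Then $U_t(\theta)/\Gamma_t\to0$, a contradiction.
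\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $g=\bar f$, then $F$ is the gradient of $\C\circ P$. The score increases along every path, so $I(\theta)=C(\theta)$, and Theorem~\ref{thm:slow}(i) gives (i).

If $|S|=2$, the path of $p$ runs along the segment from $p$ to $g$. Since $\C$ is concave, $I(p)=\min\{\C(p),\C(g)\}$. Thus $I^*=\min\{C(\theta^\star),\C(g)\}$, and every member of $\Theta^+$ is protected. If $|\Theta^+|\le1$, every $\theta\ne\theta^\star$ has $C(\theta)<I^*$ and is discarded exponentially fast. If $|\Theta^+|\ge2$, the same holds for every $\theta\notin\Theta^+$. Theorems~\ref{thm:slow} and~\ref{thm:main} then give $\Theta^+\subseteq\A\subseteq\Theta^\infty\subseteq\Theta^+$. The remaining claims follow from Theorems~\ref{thm:l} and~\ref{thm:slow}(ii).
\end{proof}

\end{document}
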